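# The Exact Price of a Control Barrier Function Layer, and a Lossless Layer for Safe Optimal Feedback Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much optimality is lost when a feedback controller is trained through a control barrier function (CBF) layer. We treat nonlinear control-affine systems with any number of constraints of relative degree $r$. For $r\ge2$, the best controller behind the standard layer with gains $\alpha_1,\dots,\alpha_r$ exceeds the state-constrained optimum by $(\tfrac12\Gamma+o(1))\sum_j\alpha_j^{-2}$, provided multipliers are unique and optimal trajectories end off the boundary. The constant $\Gamma$ sums, over the touch points of an optimal trajectory, the multiplier times the acceleration of the barrier. In general, no choice of class-$\mathcal K$ functions removes this loss over a range of initial states. We then construct a quadratic-program layer with the same constraint matrix that loses nothing. For every relative degree and at one finite gain, it enforces safety, stays feasible on any prescribed bounded region, and leaves every optimal control unchanged.

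## 1 Introduction

Our subject is the safe optimal control problem

$$
V(x)=\min_{u\in L^2}J_x(u),\qquad J_x(u)=\int_0^T\Big(\tfrac12|u|^2+\ell(z)\Big)dt+G(z(T)),\tag{1a}
$$

$$
\text{s.t.}\quad \dot z=f(z)+g(z)u,\quad z(0)=x,\quad h_i(z(t))\ge0\quad(1\le i\le c,\ 0\le t\le T),\tag{1b}
$$

with state $z\in\mathbb R^n$ and control $u\in\mathbb R^m$. Time may be included in the state. A semi-global controller is a single feedback law that solves (1) for a distribution $\rho$ of initial states.

Li et al. (2026) learn such controllers in up to 1200 dimensions. They pass a neural policy through a CBF quadratic program (QP), train end to end, and analyze convergence to stationary points of the training objective. That objective differs from (1), because the layer admits only some of the safe trajectories. This leaves a basic question open: *if training succeeds perfectly, has problem (1) been solved?*

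We show that in general it has not, compute the error, and give a layer for which the answer is yes.

### Our Contributions

CBF filters (Ames et al. 2017; Xiao and Belta 2022) are known to be conservative, which has motivated learning their parameters (Xiao et al. 2023). Existing optimality results concern the filtered problem, a modified cost, or filters built from a maximal invariant set (Gros, Zanon, and Bemporad 2020; Krstic 2024; Oh et al. 2025). We know of no earlier formula for the gap between a CBF layer and (1). The Appendix discusses related work further.

1. **The exact price of the standard layer.** We identify the leading term of the optimality gap (Theorem 1). The result needs no convexity, no second-order condition, and no assumption on the number of contacts.

2. **What tuning and post-processing cannot do.** For $r\ge2$, a given choice of class-$\mathcal K$ functions can be lossless for at most one value of the contact acceleration (Theorem 2). For $r\ge3$, filtering the optimal controller itself can produce a cost that diverges with the gain (Theorem 3).

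3. **A lossless layer for every relative degree.** We change only the right-hand side of the QP. At one finite gain, the new layer admits all optimal controls from a compact set of initial states, and neural state feedbacks behind it approach the optimum of (1) (Theorem 4).

None of these results requires the constraint matrix to have full row rank.

## 2 Background

### Control Barrier Functions

Let $\mathcal C=\{z:h_i(z)\ge0\text{ for all }i\}$ and $L_fh=\nabla h\cdot f$. The constraints have relative degree $r\ge1$, meaning that $g^\top\nabla L_f^kh_i\equiv0$ for $0\le k\le r-2$. Put $a_i=g^\top\nabla L_f^{r-1}h_i$. Writing $h_i(t)=h_i(z(t))$ along a trajectory, we have

$$
h_i^{(k)}=L_f^kh_i(z)\quad(k<r),\qquad h_i^{(r)}=L_f^rh_i(z)+a_i(z)\cdot u.\tag{2}
$$

The standard high-order CBF condition with gains $\alpha_1,\dots,\alpha_r>0$ is

$$
\Pi h_i:=\prod_{j=1}^r\Big(1+\frac1{\alpha_j}\frac d{dt}\Big)h_i\ge0,\qquad 1\le i\le c.\tag{3}
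$$

By (2), this has the form $A(z)u\le b(z)$, where $A$ has rows $-a_i^\top$. The *standard layer* projects a nominal control $v(t,z)$ onto this polyhedron. If $h_i(x)>0$ and the gains are large, applying fewer than $r$ of the factors to $h_i$ gives a positive value at $t=0$. Repeated use of Gronwall's inequality then shows that (3) implies safety.

Let $V_\alpha(x)$ be the infimum of $J_x$ over all controls satisfying (3) almost everywhere. No architecture or training method can obtain a cost below $V_\alpha(x)$ behind this layer.

### Multipliers and Touch Points

Let $Dh_i(t)w$ denote the derivative of $h_i(t)$ with respect to the control, in the direction $w$. A *multiplier* of an optimal control $u$ is a tuple $\mu$ of finite nonnegative measures, with $\mu_i$ supported on $\{t:h_i(t)=0\}$, such that

$$
DJ_x(u)w=\sum_i\int Dh_i(t)w\,d\mu_i(t)\qquad\text{for all }w\in L^2.\tag{4}
$$

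We write $\mathcal M(u)$ for the set of multipliers.

Optimal controls are continuous by Lemma 6 below, so $\ddot h_i$ is continuous when $r\ge2$. A *touch point* is a time $t\in(0,T)$ with $h_i(t)=0$ and $\ddot h_i(t)>0$. Touch points are isolated zeros of $h_i$, and $\ddot h_i$ vanishes at every other interior zero. Hence, for a trajectory with no contact at $0$ or $T$,

$$
\Gamma(u,\mu):=\sum_i\int\ddot h_i\,d\mu_i=\sum_i\ \sum_{\text{touch points }t}\mu_i(\{t\})\,\ddot h_i(t).\tag{5}
$$

## 3 End-to-End Optimality with Embedded Safety Layers

We first define the new layer. For a gain $M>0$, consider the polynomial

$$
p_i(\tau;z,u)=\sum_{k=0}^{r-1}\frac{\tau^k}{k!}L_f^kh_i(z)+\frac{\tau^r}{r!}\big(L_f^rh_i(z)+a_i(z)\cdot u\big)+\frac{M\tau^{r+1}}{(r+1)!}.
$$

This is an *optimistic* forecast of the barrier: it is an upper bound for $h_i(t+\tau)$ whenever $h_i^{(r+1)}\le M$. We require it to be nonnegative at every look-ahead time:

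$$
\mathcal U_M(t,z)=\{u:\ p_i(\tau;z,u)\ge0\ \text{ for all }i\text{ and }0\le\tau\le T-t\}.\tag{6}
$$

For $t<T$, this is one affine inequality per barrier, namely $L_f^rh_i+a_i\cdot u\ge\beta_i$, where

$$
\beta_i(t,z)=\sup_{0<\tau\le T-t}\beta_i^\tau(z),\qquad
\beta_i^\tau(z)=-\frac{r!}{\tau^r}\sum_{k=0}^{r-1}\frac{\tau^k}{k!}L_f^kh_i(z)-\frac{M\tau}{r+1}.\tag{7}
$$

> **Algorithm 1: Lossless safety layer**
>
> **Input:** time $t<T$, state $z$, nominal control $v$, gain $M$.
>
> 1. Compute each $\beta_i$ from (7). Interior maximizers are roots of a polynomial of degree $r+1$.
> 2. Set $A_i=-a_i(z)^\top$ and $b_i=L_f^rh_i(z)-\beta_i$.
>
> **Output:** the projection of $v$ onto $\{u:Au\le b\}$.

The matrix $A$ is that of the standard layer, so the Davis–Yin solver of Li et al. applies with only $b$ changed. For $r=1$, we have $\beta_i=-\sqrt{2Mh_i}$ whenever $\sqrt{2h_i/M}\le T-t$. For $r=2$ and $h_i>0$, the maximizer is the positive root of $M\tau^3=6\dot h_i\tau+12h_i$, capped at $T-t$.

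### Assumptions

The following three assumptions hold throughout.

**Assumption 1 (Smoothness and growth).** The functions $f,g,\ell,G,h_i$ are smooth, $\ell$ and $G$ are bounded below, and $f,g$ grow at most linearly.

**Assumption 2 (Inward direction).** For each $z\in\mathcal C$ there is $d\in\mathbb R^m$ such that $a_i(z)\cdot d>0$ for every $i$ with $h_i(z)=0$.

**Assumption 3 (Compactness).** The initial states lie in a compact set $X$ on which every $h_i$ is positive and $V$ is bounded.

Assumption 2 follows from the full-row-rank assumption of Li et al. It also covers integrator chains among any number of disjoint round obstacles, where full row rank can fail. For pairwise collision avoidance among any number of such agents, take $d$ to be the vector of all positions.

### Optimality Results

All proofs are in the Appendix.

**Theorem 1 (Price of the standard layer).** *Let $r\ge2$ and $x\in X$. Suppose every optimal trajectory from $x$ has $h_i(T)>0$ for all $i$. Put $\varepsilon^2=\sum_j\alpha_j^{-2}$. As $\varepsilon\to0$,*

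$$
\frac12\inf_u\min_{\mu\in\mathcal M(u)}\Gamma(u,\mu)-o(1)\ \le\ \frac{V_\alpha(x)-V(x)}{\varepsilon^2}\ \le\ \frac12\inf_u\max_{\mu\in\mathcal M(u)}\Gamma(u,\mu)+o(1),
$$

*where $u$ ranges over the optimal controls. If the vectors $\{a_i(z):h_i(z)=0\}$ are linearly independent at each $z\in\mathcal C$, then each $u$ has a unique multiplier $\mu_u$, and*

$$
V_\alpha(x)=V(x)+\Big(\frac12\inf_u\Gamma(u,\mu_u)+o(1)\Big)\sum_{j=1}^r\frac1{\alpha_j^2}.\tag{8}
$$

Although (3) perturbs the state constraint at order $1/\alpha$, **the loss appears only at second order, with the same formula for every $r\ge2$**. Only touch points contribute. There may be infinitely many of them, as can happen for $r=3$ (Robbins 1980).

One might hope to remove the loss with nonlinear class-$\mathcal K$ functions. For $r\ge2$, a high-order CBF whose first two such functions are $\kappa_1,\kappa_2$ enforces

$$
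\psi:=\dot h_i+\kappa_1(h_i)\ge0,\qquad \psi(t')-\psi(t)+\int_t^{t'}\kappa_2(\psi)\,ds\ge0\quad(t\le t').\tag{9}
$$

This integrated form makes sense even when $\kappa_1,\kappa_2$ are only continuous.

**Theorem 2 (Limits of tuning).** *Let $r\ge2$. Suppose the optimal control from $x\in X$ is unique and has a touch point $t_*$ of $h_i$. If the infimum of $J_x$ over safe trajectories satisfying (9) equals $V(x)$, then*

$$
\lim_{y\downarrow0}\frac{\kappa_1(y)^2}{2y}=\ddot h_i(t_*).
$$

The left side does not depend on $x$. Thus no pair $\kappa_1,\kappa_2$ is lossless at two such initial states with different contact accelerations. The obstruction arises because one layer must serve many initial states.

**Theorem 3 (Cost of post-processing).** *Let $r\ge2$, and let $u^*$ be optimal from $x\in X$, with trajectory $z^*$. Suppose its first contact time $t_*$ is a touch point of every constraint that vanishes there. Let $v$ be a locally Lipschitz feedback with $v(t,z^*(t))=u^*(t)$, filtered by the standard layer with all gains equal to $\alpha$. There is $c_0>0$ such that, for large $\alpha$, every resulting closed-loop control $u\in L^2(0,T)$ satisfies*

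$$
\|u-u^*\|_2^2\ \ge\ \begin{cases}c_0/\alpha,&r=2,\\ c_0\,\alpha,&r\ge3.\end{cases}
$$

*In particular, for $r\ge3$ the cost tends to infinity with $\alpha$.*

Theorems 1 and 3 quantify the benefit of accounting for the layer during training. For $r\ge3$, a controller adapted to the layer loses $O(\alpha^{-2})$, while the optimal safe controller, filtered afterwards, loses at least order $\alpha$.

In the next theorem, closed-loop solutions are absolutely continuous and satisfy the equation almost everywhere. A *network* is a member of any fixed class of locally Lipschitz maps $v(t,z)$ that is dense in the continuous maps on compact sets. One-hidden-layer ReLU or tanh networks qualify (Leshno et al. 1993).

**Theorem 4 (Lossless layer).** *Let $r\ge1$, and let $\mathcal B$ be a closed ball containing $X$ in its interior. There are constants $M_0,C$ such that Algorithm 1 has the following properties for every $M\ge M_0$.*

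*(a) **Safety and feasibility.** For every continuous nominal feedback $v$ and every $x\in X$, the closed loop has a solution. Every solution can be continued until time $T$ or until it reaches $\partial\mathcal B$. Until then it is safe, the QP is feasible, and $|u|\le|v|+CM^{1-1/r}$.*

*(b) **Losslessness.** Every optimal control of (1), from every $x\in X$, satisfies $u(t)\in\mathcal U_M(t,z(t))$ for all $t<T$.*

*(c) **Semi-global optimality.** Let $\rho$ be an absolutely continuous probability measure on $X$, and let $\delta>0$. There is a network such that, with $\rho$-probability at least $1-\delta$, the filtered closed loop has a unique solution on $[0,T]$, with cost at most $V(x)+\delta$.*

*If the direction in Assumption 2 can be chosen to work for all $i$ at each $z\in\mathcal C$, then for every $M>0$ solutions continue, safe and feasible, until time $T$ or until $|z|$ becomes unbounded.*

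The last case includes full row rank and pairwise collision avoidance. **The gain in (c) does not depend on the accuracy $\delta$.** By Theorem 1, the standard layer needs gains of order $\delta^{-1/2}$ whenever its lower constant is positive.

## 4 Worked Examples

**A double integrator at a wall.** Take $\ddot q=u$, $h=q$, $T=2$, $\ell=0$ and $G=\tfrac12(\dot q-2)^2$. For $t_*\in(0,2)$, let

$$
q(t)=\frac{(t-t_*)^2}{3-t_*}+(t_*-t)_+^3.
$$

Then $u(t)+\dot q(2)-2=6(t_*-t)_+$, which is (4) with an atom of mass $6$ at $t_*$. The problem is strongly convex, so this is the unique optimal trajectory from its initial state. Every safe control also satisfies $J_x(u)-V(x)\ge\tfrac12\|u-u^*\|_2^2$.

For $t_*=1$, we have $x=(3/2,-4)$, $V(x)=21/2$ and $\Gamma=6$.

| Method | Excess cost |
|---|---|
| Optimal control, filtered afterwards with gains $(\alpha,\alpha)$ | at least order $1/\alpha$ |
| Best control behind that layer | $(6+o(1))/\alpha^2$ |
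| Best control behind Algorithm 1 | $0$ |

The last row holds for every $M>0$, since $\dddot q\le0$. The contact acceleration $2/(3-t_*)$ is strictly increasing in $t_*$. By Theorem 2, any pair of class-$\mathcal K$ functions is lossless for at most one member of this family.

**Double integrators among disjoint discs.** Here the ball in Theorem 4(a) imposes no restriction. Suppose $|v|\le\bar v$. For large $M$, the control bound in (a) and estimate (19) below leave at most one active constraint inside $\mathcal B$. Hence $u=v+\lambda\nabla_qh_i$ with $\lambda\ge0$.

If $\dot h_i\le0$, then $\dot q\cdot u\le\dot q\cdot v$. If $\dot h_i>0$, then $\beta_i\le0\le L_f^2h_i$, so the zero input is feasible and $|u|\le|v|$. In both cases the speed grows at rate at most $\bar v$. We can therefore choose $\mathcal B$, before choosing $M$, so that its boundary is never reached.

## 5 Conclusion

For relative degree at least two, a standard CBF layer changes the optimal control problem by an amount that is explicit to leading order and that more training cannot reduce. A QP layer of the same size avoids this loss at a finite gain. With that layer, semi-global training targets the original state-constrained optimum.

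# Appendix

## A Related Work

Gros, Zanon, and Bemporad (2020) study learning behind a given projection. Krstic (2024) identifies costs for which safety filters are optimal, and Shangguan et al. (2026) incorporate barriers into an infinite-horizon objective. For linear systems, Mestres et al. (2026) study safe linear feedback and its optimality, while Mousavi et al. (2026) study feasibility and gain selection. The closest losslessness result is that of Oh et al. (2025), for least-restrictive filters in Markov decision processes. Those filters use the maximal safe invariant set, whereas (7) uses only Lie derivatives at the current state.

Polynomial forecasts of a barrier have appeared before. Breeden and Panagou (2021) take the extremum of a forecast under constant braking as a new barrier function, and Xiao and Li (2025) derive constraints from Taylor's formula. Our layer imposes an optimistic forecast at all look-ahead times directly on the current input. For $r=1$, its validity along safe trajectories is a one-sided form of the inequality of Glaeser (1963).

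Several tools below are classical. Lipschitz regularity of optimal controls is due, under various hypotheses, to Hager (1979), Galbraith and Vinter (2003), and Bonnans (2010). We prove the version we need, with constants uniform in $x$. The two-sided perturbation argument for Theorem 1 follows the pattern of Gauvin and Tolle (1977) and Lempio and Maurer (1980), although here the perturbation is singular. Blending controls with density weights is an idea of Rantzer and Ceragioli (2001).

## B Proof of Theorems

We first establish regularity of optimal controls, then analyze the standard layer, and finally treat the lossless layer. The positive constants $C$ and $c_0$ may change from line to line. They never depend on the gains.

We use three standard results.

- **Multiplier rule** (Luenberger 1969, §9.4). Let $S$ be compact, and let $F:L^2\to\mathbb R$ and $H:L^2\to C(S)$ be $C^1$. Suppose $u$ minimizes $F$ subject to $H\ge0$, and some $w$ satisfies $DH(u)w>0$ on $\{H(u)=0\}$. Then $DF(u)=\int DH(u)\,d\mu$ for a finite nonnegative measure $\mu$ on that set.
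- **Lagrange duality** (Luenberger 1969, §8.6). A convex program with inequality constraints in $C(S)$, finite value, and a strictly feasible point has no duality gap, and its dual optimum is attained.
- **Superposition** (Ambrosio, Gigli, and Savaré 2008, Theorem 8.2.1). Let $F$ be a bounded Borel vector field. A weakly continuous probability solution of $\partial_t\varrho+\operatorname{div}(\varrho F)=0$ is the family of time marginals of a probability measure on integral curves of $F$.

By Assumption 1, controls bounded in $L^2$ give uniformly bounded, uniformly $\tfrac12$-Hölder trajectories from $X$. Weak convergence of controls gives uniform convergence of trajectories. Hence (1) has minimizers, and Assumption 3 bounds them in $L^2$ uniformly over $X$.

The map $u\mapsto z$ is $C^1$ from $L^2$ to $C([0,T];\mathbb R^n)$. Let $\Phi(t,s)$ be the transition matrix of the linearized dynamics. For $k<r$, the derivative of $h_i^{(k)}(t)$ in the direction $w$ is $\int_0^TK_i^k(t,s)\cdot w(s)\,ds$, where

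$$
K_i^k(t,s)=\mathbf 1_{s\le t}\;g(z(s))^\top\Phi(t,s)^\top\nabla L_f^kh_i(z(t)).
$$

For $\|u\|_2\le R$, these kernels are uniformly bounded and uniformly $\tfrac12$-Hölder on $\{s\le t\}$. Differentiating the integrated form of (2) with respect to $u$ gives

$$
K_i^k(t,s)=\int_0^tK_i^{k+1}(\sigma,s)\,d\sigma\quad(k\le r-2),\qquad K_i^{r-1}(t,t)=a_i(z(t)).\tag{10}
$$

Finally, Assumption 2 and a partition of unity give, for each compact $S\subset\mathcal C$, a smooth field $d$ and a number $\delta_0>0$ such that

$$
a_i(z)\cdot d(z)\ge2\qquad\text{whenever }z\in S\text{ and }h_i(z)\le\delta_0.\tag{11}
$$

## C Proof of Regularity

**Lemma 5 (Inward variation).** *For each $R$ there are $\delta_0,C>0$ with the following property. For every safe trajectory from $X$ with $\|u\|_2\le R$, there is a continuous $w$ with $\|w\|_\infty\le C$ and*

$$
Dh_i(t)w\ge1\qquad\text{whenever }h_i(t)\le\delta_0.
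$$

*If $u$ is bounded, then $w$ is Lipschitz with constant $C(1+\|u\|_\infty)$.*

*Proof.* Apply (11) to a compact subset of $\mathcal C$ containing these trajectories. Decrease $\delta_0$ so that $h_i\ge2\delta_0$ on $X$. By equicontinuity, $h_i(t)\le\delta_0$ then forces $t\ge t_0$ for a uniform $t_0>0$. By (10),

$$
K_i^0(t,s)=\frac{(t-s)^{r-1}}{(r-1)!}\Big(a_i(z(t))+O(\sqrt{t-s})\Big),\qquad s\le t.
$$

Choose $w(s)=\lambda^re^{\lambda s}d(z(s))$. Then

$$
e^{-\lambda t}Dh_i(t)w=\int_0^t\frac{\lambda^r\sigma^{r-1}e^{-\lambda\sigma}}{(r-1)!}\Big((a_i\cdot d)(z(t))+O(\sqrt\sigma)\Big)d\sigma.
$$

The weight is a probability density on $(0,\infty)$ that concentrates at zero as $\lambda\to\infty$. For one sufficiently large $\lambda$, the integral is therefore at least $1$ whenever $h_i(t)\le\delta_0$. The bounds on $w$ follow from its formula. ∎

**Lemma 6 (Uniform regularity).** *Every optimal control from $X$ has a multiplier. The total masses of all multipliers, and the supremum norms and Lipschitz constants of all optimal controls, are bounded uniformly over $X$.*

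*Proof.* Lemma 5 and the multiplier rule give (4). Testing (4) with the direction from Lemma 5 bounds the mass of any multiplier. Written pointwise, (4) is

$$
u(s)=-g(z(s))^\top\pi(s)+\sum_i\int K_i^0(t,s)\,d\mu_i(t)\quad\text{a.e.},\tag{12}
$$

where

$$
\pi(s)=\Phi(T,s)^\top\nabla G(z(T))+\int_s^T\Phi(t,s)^\top\nabla\ell(z(t))\,dt.
$$

Thus $u$ is uniformly bounded, and so $z,\Phi,\pi$ are uniformly Lipschitz.

**Case $r\ge2$.** Since $K_i^0(t,t)=0$, the function $K_i^0(t,\cdot)$ is uniformly Lipschitz on all of $[0,T]$. The claim follows from (12).

**Case $r=1$.** Put $\nu=\sum_ia_i(z(\cdot))\mu_i$. Differentiating (12) and (2) in distributions on $(0,T)$ gives

$$
\dot u=\phi-\nu,\qquad \ddot h_i=\phi_i-a_i\cdot\nu,\qquad|\phi|,|\phi_i|\le C.
$$

Let $k_\eta(s)=\eta^{-2}(\eta-|s|)_+$. If $h_i(t)=0$ and $[t-\eta,t+\eta]\subset(0,T)$, then

$$
(k_\eta*\ddot h_i)(t)=\eta^{-2}\big(h_i(t+\eta)+h_i(t-\eta)\big)\ge0.
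$$

Hence $k_\eta*(a_i\cdot\nu)(t)\le C$.

Fix a smooth $\chi\ge0$ with compact support in $(0,T)$. Since $|s|k_\eta(s)\le1$ and $\nu$ has finite mass, moving a Lipschitz factor across the convolution changes it by a bounded amount. For small $\eta$ we obtain

$$
a_i(z(t))\cdot\big(k_\eta*(\chi\nu)\big)(t)\le C_\chi\qquad\text{on }\operatorname{supp}\chi\cap\{h_i=0\}.
$$

Integrate against $\chi\,d\mu_i$ and sum over $i$. Since $k_\eta=j_\eta*j_\eta$ for $j_\eta=\eta^{-1}\mathbf 1_{[-\eta/2,\eta/2]}$, this bounds $\|j_\eta*(\chi\nu)\|_2^2$ independently of $\eta$. Therefore $\nu\in L^2_{\rm loc}(0,T)$.

By (11), $2\sum_i\mu_i\le d\cdot\nu$, so each $\mu_i$ has a density $m_i$ on $(0,T)$. Now $\dot h_i$ is locally absolutely continuous, so $\ddot h_i=0$ almost everywhere on $\{h_i=0\}$. Consequently

$$
|\nu|^2=\sum_im_i\,a_i\cdot\nu=\sum_im_i\phi_i\le C\sum_im_i\le C|\nu|\quad\text{a.e.}
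$$

This bounds $\nu$, and hence $\dot u$, uniformly. ∎

## D Proof of the Price of the Standard Layer

### Proof of Theorem 1

**Step 1 (The layer is nearly a time shift).** Write $\Pi=\sum_{k=0}^re_k\,(d/dt)^k$. Then $e_0=1$, $e_k=O(\varepsilon^k)$, and $2e_2=e_1^2-\varepsilon^2$.

Let $u$ be continuous, and let $\tilde u\to u$ in $L^\infty$ as $\varepsilon\to0$. Denote their barriers by $h_i$ and $\tilde h_i$. By (2), the derivatives of $\tilde h_i$ up to order $r$ converge in $L^\infty$ to those of $h_i$, which are continuous. Taylor's formula gives

$$
\Pi\tilde h_i(t)=\tilde h_i(t+e_1)-\tfrac12\varepsilon^2\ddot h_i(t)+o(\varepsilon^2),\tag{13}
$$

uniformly for almost every $t$ in compact subsets of $[0,T)$.

**Step 2 (Duality).** For an optimal $u$, let $Z=\{(i,t):h_i(t)=0\}$. This set is compact, and its times lie in $(0,T)$. For every $q\in C(Z)$,

$$
\inf\{DJ_x(u)w:\ w\text{ continuous},\ Dh\,w>q\text{ on }Z\}=\max_{\mu\in\mathcal M(u)}\int q\,d\mu.\tag{14}
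$$

Indeed, Lemma 5 gives strict feasibility and shows that replacing $>$ by $\ge$ does not change the infimum. Any multiplier bounds the infimum below. The dual function is finite exactly on the measures satisfying (4), so Lagrange duality gives (14).

**Step 3 (Upper bound).** Fix an optimal $u$ and a continuous $w$ with $Dh\,w>\tfrac12\ddot h$ on $Z$. Put $\tilde u=u+\varepsilon^2w$. Since $h_i(t+e_1)\ge0$, (13) gives

$$
\Pi\tilde h_i(t)\ge\varepsilon^2\big(Dh_i(t)w-\tfrac12\ddot h_i(t)\big)-o(\varepsilon^2)>0
$$

on a fixed neighborhood of $Z$, for small $\varepsilon$. Outside that neighborhood, $h_i$ is bounded away from zero and $\Pi\tilde h_i=h_i+O(\varepsilon)$. Thus $\tilde u$ satisfies (3), and

$$
V_\alpha(x)\le V(x)+\varepsilon^2DJ_x(u)w+o(\varepsilon^2).
$$

Apply (14) with $q=\tfrac12\ddot h$, and take the infimum over $u$.

**Step 4 (An averaged problem).** The lower bound requires uniform convergence of minimizers, which we obtain by weakening (3). Put $\eta=\varepsilon^{3/2}$ and

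$$
Qh_i(t)=\frac1{2\eta}\int_{t-\eta}^{t+\eta}\Pi h_i(s)\,ds,\qquad \eta\le t\le T-\eta.
$$

Minimize $J_x$ subject to $h_i\ge0$ and $Qh_i\ge0$. The value $\tilde V$ lies between $V(x)$ and $V_\alpha(x)$, so it tends to $V(x)$ by Step 3.

The highest-order term of $Qh_i(t)$ is

$$
\frac{e_r}{2\eta}\Big(h_i^{(r-1)}(t+\eta)-h_i^{(r-1)}(t-\eta)\Big).
$$

Thus $Qh_i$ depends smoothly on the state trajectory alone. The constraints are weakly closed, so a minimizer $u_\varepsilon$ exists, bounded in $L^2$ independently of $\varepsilon$.

Because $r\ge2$, both $h_i$ and $K_i^0(\cdot,s)$ are uniformly Lipschitz on bounded sets of controls, by (2) and (10). The functions $h_i^{(k)}$ and $K_i^k$ with $k<r$ are uniformly bounded. Hence $Qh_i(t)$ differs from $h_i(t)$, and the kernel of its derivative differs from $K_i^0(t,s)$, by at most

$$
C\big(\eta+\varepsilon+\varepsilon^r/\eta\big)\le C\sqrt\varepsilon.
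$$

For small $\varepsilon$, the direction from Lemma 5 therefore increases every active constraint of the averaged problem at rate at least $\tfrac12$. The multiplier rule gives multipliers of uniformly bounded mass. It follows that $u_\varepsilon$ satisfies an identity of the form (12), with an additional error $O(\sqrt\varepsilon)$ in $L^\infty$.

As in Lemma 6, $u_\varepsilon$ is uniformly bounded and lies within $O(\sqrt\varepsilon)$ of a uniformly Lipschitz function. By Arzelà–Ascoli, every sequence of gains with $\varepsilon\to0$ has a subsequence along which $u_\varepsilon\to u$ in $L^\infty$. The limit is safe and has cost $V(x)$, so it is optimal.

**Step 5 (Lower bound).** Let $h_i^\varepsilon$ be the barriers of $u_\varepsilon$, and let $Z$ be the contact set of $u$. Average (13) over a window of radius $\eta$ centered at $t-e_1$. Symmetric averaging changes $h_i^\varepsilon$ by $O(\eta^2)=O(\varepsilon^3)$. Uniformly near $Z$, we obtain

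$$
0\le Qh_i^\varepsilon(t-e_1)=h_i^\varepsilon(t)-\tfrac12\varepsilon^2\ddot h_i(t)+o(\varepsilon^2).\tag{15}
$$

Take a continuous $w$ with $Dh\,w>-\tfrac12\ddot h$ on $Z$, the derivative being taken at $u$. The barriers of $u_\varepsilon+\varepsilon^2w$ are $h_i^\varepsilon+\varepsilon^2Dh_i\,w+o(\varepsilon^2)$. For small $\varepsilon$ they are positive near $Z$ by (15), and elsewhere by uniform convergence. Therefore

$$
V(x)\le\tilde V+\varepsilon^2DJ_x(u)w+o(\varepsilon^2).
$$

Since $\tilde V\le V_\alpha(x)$, identity (14) with $q=-\tfrac12\ddot h$ gives, along the subsequence,

$$
\liminf\frac{V_\alpha(x)-V(x)}{\varepsilon^2}\ge\frac12\min_{\mu\in\mathcal M(u)}\Gamma(u,\mu).
$$

The original sequence was arbitrary, which proves the lower bound.

**Step 6 (Uniqueness of multipliers).** Assume linear independence. Suppose the difference $\sigma$ of two multipliers is nonzero, and let $\bar t$ be the last time in its support. Put $I=\{i:h_i(\bar t)=0\}$. On a short interval $[t',\bar t]$, the vectors $a_i$ with $i\in I$ remain independent, and all other barriers are positive.

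By (2), the variation of $h_i^{(r)}$ is $a_i\cdot w$ plus a linear function of the state variation. Let $\varphi_i$, $i\in I$, be smooth functions vanishing on $[0,t']$. Using a right inverse of the matrix with rows $a_i^\top$ and solving the resulting linear ODE, we obtain $w$ supported in $[t',\bar t]$ with $Dh_i\,w=\varphi_i$ on $[0,\bar t]$. Then (4) gives $\sum_{i\in I}\int\varphi_i\,d\sigma_i=0$. Hence $\sigma$ vanishes on $(t',\bar t]$, a contradiction. ∎

### Proof of Theorem 2

A minimizing sequence satisfying (9) converges weakly, along a subsequence, to the unique optimal control. Since $r\ge2$, $\psi$ is a continuous function of the state, so (9) passes to the limit.

At the touch point, $\psi(t_*)=0$. As $t\uparrow t_*$, (9) therefore gives

$$
0\le\psi(t)\le\int_t^{t_*}\kappa_2(\psi)\,ds=o(t_*-t).
$$

Put $a=\ddot h_i(t_*)>0$. Then $\kappa_1(h_i(t))=\psi(t)-\dot h_i(t)\sim a(t_*-t)$, while $h_i(t)\sim\tfrac a2(t_*-t)^2$. Since $h_i(t)$ takes every small positive value as $t\uparrow t_*$, the claim follows. ∎

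### Proof of Theorem 3

Put $\tau=1/\alpha$, and let $h_j^*$ denote the barriers along $z^*$. Here (13) reads

$$
\Pi h_j^*(t)=h_j^*(t+r\tau)-\tfrac r2\tau^2\ddot h_j^*(t)+o(\tau^2).
$$

The hypothesis on $t_*$ gives $h_j^*(t)\ge c_0(t-t_*)^2$ for all $j$, from time $0$ until slightly after $t_*$. Thus the first time $t_\alpha$ at which some $\Pi h_j^*$ vanishes satisfies $t_\alpha\ge t_*-C\tau$.

Fix a constraint $i$ touched at $t_*$. Since $r\ge2$, the same expansion gives $\Pi h_i^*\le-c_0\tau^2$ on the interval $|t+r\tau-t_*|\le\tau$. This interval lies in $I=[t_\alpha,t_*]$.

Before $t_\alpha$ the layer is inactive near $z^*$, so every closed-loop solution equals $z^*$ up to that time. The difference $e=h_i-h_i^*$ therefore vanishes at $t_\alpha$ together with its first $r-1$ derivatives. Using $\Pi h_i\ge0$ and $|I|\le C\tau$, we get

$$
c_0\tau^3\le\int_I|\Pi e|\le C\tau^r\int_I|e^{(r)}|.
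$$

Let $U=\int_I|u-u^*|$. If $U\le1$, Gronwall's inequality gives $|z-z^*|\le CU$ on $I$, and (2) gives $\int_I|e^{(r)}|\le CU$. In all cases, $U\ge c_0\min(1,\tau^{3-r})$.

The stated bounds follow from $\|u-u^*\|_2^2\ge U^2/|I|$. The last claim follows from $J_x(u)\ge\tfrac14\|u-u^*\|_2^2-C$. ∎

## E Proof of Losslessness

### Proof of Theorem 4(a)

Call a trajectory from $X$ *admissible* if $u(t)\in\mathcal U_M(t,z(t))$ almost everywhere. Taking $\tau=0$ in (6) shows that it is safe. We must prove that it can always be continued. Take $M\ge1$.

**Step 1 (Monotonicity).** Fix a future time $s\le T$, and put $y(t)=\beta_i^{s-t}(z(t))$ for $t<s$. Along any trajectory, the derivative of $\sum_{k<r}h_i^{(k)}(t)(s-t)^k/k!$ telescopes to $h_i^{(r)}(t)(s-t)^{r-1}/(r-1)!$. Differentiating (7) gives

$$
\dot y=M-\frac r{s-t}\big(h_i^{(r)}-y\big).\tag{16}
$$

On an admissible trajectory, $h_i^{(r)}\ge\beta_i\ge y$. Hence

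$$
\dot y\le M.\tag{17}
$$

**Step 2 (A bound on the required input).** Consider an admissible trajectory in $\mathcal B$. Put $\tau_0=M^{-1/r}$ and $\Lambda=M^{1-1/r}$, so that $\Lambda=M\tau_0=\tau_0^{1-r}$.

For $\tau\ge\tau_0$, dropping the nonpositive terms involving $h_i$ and $M$ in (7) gives $\beta_i^\tau\le C\Lambda$ on $\mathcal B\cap\mathcal C$. Also, $\beta_i^\tau\le C$ on $X$ for all $\tau$, because $h_i$ is bounded away from zero there.

For $\tau<\tau_0$, set $s=t+\tau$ and integrate (17) from $\max(0,s-\tau_0)$ to $t$. One of the two preceding bounds applies at the starting time, and $y$ increases by at most $M\tau_0$. Therefore, at every time $t<T$,

$$
\beta_i(t,z(t))\le C\Lambda.\tag{18}
$$

**Step 3 (Strict feasibility).** Take $d,\delta_0$ from (11) for $S=\mathcal B\cap\mathcal C$. Suppose $h_i(z)\ge\delta_0$. For $\tau$ below a fixed $\tau_1>0$, the sum in (7) is at least $\delta_0/2$, so $\beta_i^\tau\le-c_0(\tau^{-r}+M\tau)$. For $\tau\ge\tau_1$, we have $\beta_i^\tau\le C-c_0M$. For large $M$, it follows that

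$$
\beta_i(t,z)\le-c_0M^{r/(r+1)}\qquad\text{whenever }h_i(z)\ge\delta_0.\tag{19}
$$

Set $u_0(z)=C_1\Lambda\,d(z)$. For a large constant $C_1$, (11) and (18) show that $u_0$ satisfies each constraint with $h_i\le\delta_0$ with slack at least $1$. For the other constraints, $L_f^rh_i+a_i\cdot u_0\ge-C\Lambda$. Since $1-1/r<r/(r+1)$, estimate (19) gives the same slack once $M\ge M_0$.

Thus the QP is strictly feasible along every admissible trajectory in $\mathcal B$. Nonexpansiveness of the projection gives $|u|\le|v|+2|u_0|\le|v|+C\Lambda$.

**Step 4 (Approximate solutions).** Fix $M$ and $v$. Suppose an admissible trajectory in $\mathcal B$ ends in the interior of $\mathcal B$ at a time $t'<T$, possibly $t'=0$. Partition a short interval $[t',t'']\subset[0,T)$ with mesh $\Delta$. On $[t_k,t_{k+1})$, project $v$ onto

$$
L_f^rh_i(z)+a_i(z)\cdot u\ge B_i^\Delta(t):=\beta_i(t_k,z(t_k))+M(t-t_k),\qquad1\le i\le c.\tag{20}
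$$

Suppose the trajectory is admissible up to $t_k$. By Step 3, $u_0(z(t_k))$ satisfies (20) with slack at least $\tfrac12$ in a neighborhood of $(t_k,z(t_k))$ of uniform size. Projection onto a strictly feasible polyhedron is continuous in its data. For small $\Delta$, Peano's theorem therefore gives a solution over the whole step, with speed bounded independently of $\Delta$. We choose $t''$ so that this speed bound keeps the state in $\mathcal B$.

During the step, (16) and (20) give

$$
\frac d{dt}(y-B_i^\Delta)\le\frac r{s-t}(y-B_i^\Delta),\qquad y(t_k)\le B_i^\Delta(t_k).
$$

Hence $y\le B_i^\Delta$. Taking the supremum over $s$ yields $\beta_i(t,z(t))\le B_i^\Delta(t)\le h_i^{(r)}(t)$. The extended trajectory is admissible, so the construction continues. The same inequality shows that $B_i^\Delta$ can only jump downward at grid points.

**Step 5 (Passage to the limit).** The functions $B_i^\Delta(t)-Mt$ are nonincreasing. They are bounded above by (18), and bounded below because $\beta_i\ge\beta_i^{T-t''}$. By Helly's theorem and Arzelà–Ascoli, along a subsequence $B_i^\Delta\to B_i$ pointwise and $z^\Delta\to z$ uniformly.

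The uniform slack implies that the controls converge pointwise and boundedly. Thus $z$ solves the dynamics, with $u$ the projection of $v$ onto (20) with right-hand sides $B_i(t)$. It remains to show that $B_i(t)=\beta_i(t,z(t))$ almost everywhere.

Where $h_i>0$, we have $\beta_i^\tau\to-\infty$ locally uniformly as $\tau\to0$. So $\beta_i$ is continuous there, and equality follows. At almost every time with $h_i=0$, all derivatives of $h_i$ up to order $r$ vanish, and (7) gives $\beta_i=0$. Lower semicontinuity of the supremum in (7) then gives

$$
0=\beta_i\le B_i\le h_i^{(r)}=0.
$$

Hence $z$ solves the closed loop. Controls are bounded inside $\mathcal B$, so a maximal solution reaches time $T$ or $\partial\mathcal B$.

For the last assertion of Theorem 4, (17) gives $\beta_i(t,z(t))\le\beta_i(0,x)+MT$ for every $M>0$. On any ball, a sufficiently large multiple of a common inward field is therefore strictly feasible. Steps 4 and 5 apply on every ball. ∎

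### Proof of Theorem 4(b)

Let $u$ be optimal, and let $w$ be its direction from Lemma 5. By Lemmas 5 and 6, the controls $u+\sigma w$ with $0\le\sigma\le1$ are bounded and Lipschitz, uniformly over all optimal controls from $X$. By (2), we may enlarge $M_0$ so that every $h_i^{(r)}$ is $M_0$-Lipschitz along all these trajectories. For $M\ge M_0$, Taylor's formula gives, along each of them,

$$
p_i\big(\tau;z(t),u(t)+\sigma w(t)\big)\ge h_i(t+\tau),\qquad0\le\tau\le T-t.\tag{21}
$$

For $\sigma=0$ the right side is nonnegative, which is (6). ∎

### Proof of Theorem 4(c)

Let $\mathcal O$ be the set of $(t,z,u)$, with $t\in[0,T]$, at which all inequalities in (6) are strict. It is relatively open and convex in $u$. The layer leaves inputs in $\mathcal O$ unchanged.

**Step 1 (Finitely many open-loop controls).** For small $\sigma>0$, Lemma 5 shows that $u+\sigma w$ keeps every barrier strictly positive. By (21), its trajectory lies in $\mathcal O$. Its cost tends to $V(x)$ as $\sigma\to0$.

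Choose smooth controls $u_1,u_2,\dots$ that are dense in $C([0,T];\mathbb R^m)$. Let $N_k$ be the open set of initial states from which $u_k$ stays in $\mathcal O$, and put

$$
W(x)=\inf\{J_x(u_k):x\in N_k\}.
$$

By openness, $W$ is also the infimum over all continuous controls staying in $\mathcal O$. It is Borel, bounded below, and equal to $V$ on $X$.

Fix a small $\eta>0$. Choose finitely many disjoint compact sets $X_k\subset N_k$, of total $\rho$-measure at least $1-\eta$, with $J_x(u_k)\le W(x)+\eta$ on $X_k$. Restrict $\rho$ to these sets, normalize the total mass, and mollify. The function $J_x(u_k)-W(x)$ is bounded on compact subsets of $N_k$. We therefore obtain smooth $\rho_k\ge0$, compactly supported in $N_k$, whose sum $\varrho_0$ is a probability density and which satisfy

$$
\|\varrho_0-\rho\|_1\le3\eta,\qquad\sum_k\int\big(J_x(u_k)-W(x)\big)\rho_k(x)\,dx\le2\eta.\tag{22}
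$$

**Step 2 (Blending them into a feedback).** Transport $\rho_k$ by the flow of $f+gu_k$, obtaining smooth densities $\rho_k(t,z)$. Define

$$
\varrho=\sum_k\rho_k,\qquad\Omega=\{\varrho>0\},\qquad\bar u(t,z)=\frac{\sum_k\rho_k(t,z)u_k(t)}{\varrho(t,z)}\quad\text{on }\Omega.
$$

The feedback $\bar u$ is smooth and bounded on the bounded set $\Omega$. By convexity, $(t,z,\bar u)\in\mathcal O$ there. Put $F=f+g\bar u$ on $\Omega$ and $F=0$ elsewhere. Summing the continuity equations gives $\partial_t\varrho+\operatorname{div}(\varrho F)=0$.

Superposition represents $\varrho$ by integral curves of $F$. On $\Omega$, the function $\varrho\operatorname{div}F=-\partial_t\varrho-F\cdot\nabla\varrho$ is bounded. Hence $\int_0^T\mathbf 1_\Omega|\operatorname{div}F|\,dt$ is finite along almost every curve. Inside $\Omega$ we have $\frac d{dt}\log\varrho=-\operatorname{div}F$, so almost every curve stays in $\Omega$ through time $T$. It is then the unique solution from its initial state.

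Convexity of $|u|^2$ and (22) give

$$
\int\big(J_x(\bar u)-W(x)\big)\varrho_0(x)\,dx\le2\eta,
$$

where $J_x(\bar u)$ is the closed-loop cost. The integrand is nonnegative. By Markov's inequality and (22), there is a compact $X'\subset X$ with $\rho(X')\ge1-2\sqrt\eta-4\eta$ whose trajectories stay in $\Omega$ and cost at most $V(x)+\sqrt\eta$.

**Step 3 (Approximation by a network).** The trajectories from $X'$ fill a compact subset of $\Omega$. Approximate $\bar u$ uniformly by a network $v$ on a compact neighborhood of this set in $\Omega$. For a sufficiently accurate approximation, $(t,z,v)\in\mathcal O$ throughout the neighborhood, so the layer acts as the identity there.

By Gronwall's inequality, the trajectories of $v$ from $X'$ remain in the neighborhood, and their costs converge uniformly to those of $\bar u$. They are unique because $v$ is locally Lipschitz. Taking $\eta$ small proves the claim. ∎

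## F Final Discussion

**Proof sketch.** Two identities drive the results. Identity (13) says that the standard condition is the state constraint shifted in time, plus a clearance $\tfrac12\varepsilon^2\ddot h_i$. The shift costs nothing, and the multiplier determines the cost of the clearance. Identity (16) says that enforcing the optimistic forecast limits how quickly the required input can rise. This turns a necessary condition on optimal trajectories into a filter that can be sustained in closed loop.

**Limitations and future work.** The theorems describe what can be achieved behind a layer. We do not prove convergence of a training algorithm, and we report no experiments. We do not treat input bounds, or models in which $a_i$ vanishes on the boundary, such as the thrust-controlled quadcopter of Li et al. We also do not determine the exact order of the gap when $r=1$ or $\Gamma=0$.

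The lossless layer need not be continuous at contact states, and Theorem 4(a) does not assert uniqueness. Some singularity is unavoidable. A locally Lipschitz closed loop maps open sets to open sets, so it cannot bring one trajectory to the boundary of $\mathcal C$ while keeping all neighboring trajectories safe. The behavior of Jacobian-free training near these contact states remains open.
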